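# Uniform Deconvolution with Small Noise: A Normal Limit with Logarithmic Variance for the Nonparametric MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution function on $[0,1]$ is to be estimated from $n$ observations carrying additive uniform noise of width $h<1$. Groeneboom and Jongbloed stated two conjectures on the pointwise behavior of the nonparametric maximum likelihood estimator in this problem. Both predict Chernoff's distribution, the one they favor on the scale $(h/n)^{1/3}$ and the other on the scale $(h^2/n)^{1/3}$. We prove that, if $h\to0$ no faster than a small power of $1/n$, the error has the exact order $(h^2/n)^{1/3}\sqrt{\log(1/h)}$ and is asymptotically normal, with a variance that is explicit up to one universal constant. It follows that both conjectures are off by an arbitrarily large factor for small fixed $h$ as well. The proof treats the estimator as a random surface over a two-dimensional domain.

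## 1. Introduction

Let $U$ have an unknown distribution function $F_0$ with density $f_0$ on $[0,M]$. Suppose that only $S=U+V$ is observed, where $V$ is uniform on $(0,1)$ and independent of $U$. The density of $S$ is $p_0(s)=F_0(s)-F_0(s-1)$. Given a sample $S_1,\dots,S_n$, the nonparametric maximum likelihood estimator (MLE) maximizes
$$\sum_{i=1}^n\log\{F(S_i)-F(S_i-1)\}\tag{1.1}$$
over all distribution functions. We write $\hat F_n$ for any maximizer with finitely many atoms. After a change of scale, a long support $M$ is the same as a small noise width $h=1/M$.

For $M\le1$ this is the current status model, where the limit distribution is known [9]. For $M>1$, Groeneboom and Jongbloed [7] identify it with interval censoring with $\lceil M\rceil$ equally spaced inspections. They put forward two conjectures, both of the form
$$n^{1/3}\{\hat F_n(t)-F_0(t)\}\xrightarrow{d}\{4f_0(t)/c\}^{1/3}\operatorname{argmin}_y\{W(y)+y^2\},\tag{1.2}$$
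where $W$ is two-sided Brownian motion and $c$ is either
$$c_1=\frac1{F_0(t)\{1-F_0(t)\}}\qquad\text{or}\qquad c_2=\frac1{p_0(t)}+\frac1{p_0(t+1)}.$$
Simulations for $M=2$ and the behavior of smooth functionals lead them to prefer $c_1$.

With $c_1$, (1.2) is the limit law of the current status estimator that keeps one inspection per subject, the one nearest to $t$. The constant $c_2$ comes from formally specializing the theorem of [6] on noise of random width. In the bulk of the support, the two predicted variances differ by a factor of order $M^{2/3}$. So the question behind the conjectures is whether the MLE profits from the other inspections, and by how much.

In Section 2 we state the answer. The MLE profits by an unbounded factor, but its error exceeds the prediction with $c_2$ by a factor of order $\sqrt{\log M}$. As $M\to\infty$, its distribution becomes normal.

The earlier pointwise theory does not reach this situation. The Chernoff limits in [5] and [6] require absolutely continuous interval lengths. This makes the interaction between different locations negligible, and it is pointed out in [7] that the interaction is not negligible for intervals of fixed length. Interacting convex minorants appear as a limit in [8], for a fixed number of competing risks, whereas we need estimates that are uniform in the number of components. The normal limits in [17] have a different cause: the inspection times there lie on a coarse common grid, on which the monotonicity constraint is eventually inactive.

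In Section 3 we reduce the problem to a Gaussian chain of isotonic regressions, with one row for each of the points $t+j$. Each row is a step function, and we call its flat pieces bricks. The likelihood ties neighboring rows together. Section 4 contains the main estimate, which says that the joints of the bricks in different rows do not line up. The rows are therefore also rigid in the horizontal direction, and the chain behaves like a planar electrical network. In Section 5 this gives the logarithm and the normal limit. Section 6 proves that the limiting constant exists. The approximation of the MLE by the chain is proved in the Appendix.

Several tools are borrowed. Studying fluctuations through a linearized equation is the method of [12] and [4]. It is applied to ground states of uniformly convex surface models in [3]. Our criterion has no horizontal gradient term, so ellipticity has to be proved here. We also use the logarithmic cutoff of Mermin and Wagner, Widman's hole filling, the Yamada–Watanabe coupling, stochastic unfolding [13], and the div–curl argument of Murat and Tartar.

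## 2. The asymptotic distribution of the MLE

For $B\ge1$, let $\mathcal C(M,B)$ be the set of distribution functions on $[0,M]$ whose density satisfies
$$B^{-1}\le Mf_0(x)\le B,\qquad |Mf_0(x)-Mf_0(x')|\le B|x-x'|,\qquad x,x'\in[0,M].$$
Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line.

### 2.1. Case $M\to\infty$

**Theorem 2.1.** *Fix $B$. Let $M$, $F_0\in\mathcal C(M,B)$ and $t$ depend on $n$, which may run through a subsequence. Suppose that $M\le n^{1/200}$ and $m=\min(t,M-t)\to\infty$. Then there are numbers $\sigma_n$ with $c\log m\le\sigma_n^2\le C\log m$ such that*
$$\sigma_n^{-1}(nM^2)^{1/3}\{\hat F_n(t)-F_0(t)\}\xrightarrow{d}N(0,1).$$

For a fixed distribution and vanishing noise, the normalization can be identified.

**Theorem 2.2.** *There is a universal constant $\sigma_*\in(0,\infty)$ with the following property. Let $F$ be a distribution function on $[0,1]$ whose density $f$ is Lipschitz and strictly positive on $[0,1]$. Let $\hat F_n$ be the MLE under uniform noise on $(0,h)$, where $n^{-1/200}\le h=h_n\to0$. Then, for every $x\in(0,1)$,*
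$$\Big(\frac{n}{h^2f(x)^2}\Big)^{1/3}\,\frac{\hat F_n(x)-F(x)}{\sqrt{\log(1/h)}}\xrightarrow{d}N(0,\sigma_*^2).$$

In particular, the factor $F(1-F)$ does not enter the limit.

### 2.2. Case $M$ fixed

**Corollary 2.1.** *There is an $m_0=m_0(B)$ such that the following holds for every fixed $F_0\in\mathcal C(M,B)$ and every $t$ with $m=\min(t,M-t)\ge m_0$. For all large $n$,*
$$c\sqrt{\log m}\le\operatorname{median}\big[(nM^2)^{1/3}|\hat F_n(t)-F_0(t)|\big]\le C\sqrt{\log m}.\tag{2.1}$$
*Moreover, (1.2) is false at every such $t$, both for $c_1$ and for $c_2$.*

*Proof.* If (2.1) failed for arbitrarily large $m$, we could select counterexamples with $m\to\infty$ and increasing sample sizes $n\ge M^{200}$. This contradicts Theorem 2.1. Under (1.2), the limit of the median would be of exact order $m^{1/3}$ for $c_1$ and of order $1$ for $c_2$. Both are incompatible with (2.1) if $m_0$ is large. ∎

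## 3. A chain of isotonic regressions

Put $N=(n/M)^{1/3}$. A quadratic expansion of (1.1) in the variables $u_j(y)=MN(F-F_0)(t+j+y/N)$ leads to the following model.

### 3.1. The model

A *chain* consists of:

- integers $j_-<0<j_+$, with *depth* $m=\min(-j_-,j_+)$, and a length $L\ge5(j_+-j_-)$;
- slopes $\rho_j\in[B^{-1},B]$ for the *rows* $j_-<j<j_+$;
- weights $r_j\in(0,B]$ for $j_-<j\le j_+$, all but the first and last of which are at least $B^{-1}$.

A function $v=(v_j)$ has one $L$-periodic component for each row, and $v_{j_-}=v_{j_+}=0$. Let $H$ be the $L_2$ space of $\{j_-+1,\dots,j_+\}\times(\mathbb R/L\mathbb Z)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $dW=(dW_j)$ be white noise on this set, and define
$$(\nabla v)_j=r_j^{-1/2}(v_j-v_{j-1}).$$
We write $|\cdot|_I$ for the norm of $L_2(I)$, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. For intervals of length at most $L$, the Cauchy–Schwarz inequality gives
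$$|v_j-v_k|_I\le(B|j-k|)^{1/2}\|\nabla v\|.\tag{3.1}$$

Call $u$ *admissible* if every $g_j(y)=\rho_jy+u_j(y)$ is nondecreasing and right-continuous. The *solution* of the chain is the admissible $u$ that minimizes
$$\tfrac12\|\nabla u\|^2-\langle\nabla u,dW\rangle.\tag{3.2}$$

**Theorem 3.1.** *Let $Z=\int_0^1u_0(y)\,dy$. Along any sequence of chains with $m\to\infty$:*

1. *eventually $c\log m\le\operatorname{Var}Z\le C\log m$;*
2. *$Z/\sqrt{\operatorname{Var}Z}\xrightarrow{d}N(0,1)$;*
3. *if $r_j\to1$ and $\rho_j\to1$ whenever $j=o(m)$, then $\operatorname{Var}Z/\log m$ tends to a universal constant $\sigma_*^2$.*

This is proved in Sections 4 to 6. The link with the MLE is the next lemma, proved in the Appendix.

**Lemma 3.1.** *Under the conditions of Theorem 2.1, the sample can be coupled with chains having $\rho_j=Mf_0(t+j)$, $r_j=Mp_0(t+j)$, depth $\min(t,M-t)+O(1)$ and $L/M\to\infty$, in such a way that*
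$$(nM^2)^{1/3}\{\hat F_n(t)-F_0(t)\}=u_0(0)+O_p(1).$$

*Proof of Theorems 2.1 and 2.2.* By Lemma 4.2 below, $u_0(0)=Z+O_p(1)$ uniformly over chains. So Theorem 2.1 follows from Lemma 3.1 and parts 1 and 2.

For Theorem 2.2, take $M=1/h$, $F_0=F(h\,\cdot)$, $t=x/h$ and $\kappa=f(x)^{1/3}$. By Brownian scaling, $u_j(y)=\kappa^2\tilde u_j(\kappa y)$, where $\tilde u$ solves the chain with weights $r_j/\kappa^3$, slopes $\rho_j/\kappa^3$ and length $\kappa L$. Part 3 applies to $\tilde u$, and part 1 shows that $0<\sigma_*<\infty$. ∎

### 3.2. Characterization and derivative of the solution

For each row, define
$$\Gamma_j(y)=r_j^{-1/2}\int_0^y\{dW_j-(\nabla u)_j\,dy\}-r_{j+1}^{-1/2}\int_0^y\{dW_{j+1}-(\nabla u)_{j+1}\,dy\},$$
so that $\langle\nabla v,dW-\nabla u\rangle=\sum_j\int v_j\,d\Gamma_j$. When $\Gamma_j$ is periodic, put
$$\Lambda_j=\Gamma_j-\min\Gamma_j,\qquad T_j=\{y:\Lambda_j(y)=0\}.$$
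For $\eta\in H$, a superscript $\eta$ refers to the solution for the noise $dW+\eta$.

**Lemma 3.2.** *The solution exists and is unique. Moreover:*

1. *An admissible $u$ is the solution if and only if every $\Gamma_j$ is periodic and $dg_j$ is carried by $T_j$.*
2. *We have*
$$\|\nabla(u^\eta-u)\|^2\le\langle\eta,\nabla(u^\eta-u)\rangle-\sum_j\int\Lambda_j\,dg_j^\eta.\tag{3.3}$$
*In particular, $\|\nabla(u^\eta-u)\|\le\|\eta\|$.*
3. *$Ea(u)=0$ for every linear functional $a$ that is bounded on $L_2$.*

*Proof.* An admissible $u_j$ has variation at most $2\rho_jL$ per period. So the last term of (3.2) is defined pathwise by partial integration, and it is bounded by a multiple of $(1+\|\nabla u\|)\max_j\sup_{[0,L]}|W_j|$. Helly's theorem gives existence, strict convexity gives uniqueness, and comparison with $u=0$ shows that $\|\nabla u\|$ is integrable.

The first order condition is $\sum_j\int(\tilde u_j-u_j)\,d\Gamma_j\le0$ for all admissible $\tilde u$. Adding a constant to one row shows that $\Gamma_j$ must be periodic. The condition then says that $dg_j$ minimizes $\int\Gamma_j\,dg$ over measures of mass $\rho_jL$ on the circle. This is part 1.

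For part 2, combine the first order condition $\langle\nabla(u^\eta-u),dW+\eta-\nabla u^\eta\rangle\ge0$ with the identity $\langle\nabla(u^\eta-u),dW-\nabla u\rangle=-\sum_j\int\Lambda_j\,dg_j^\eta$.

The law of $u$ is invariant under translations of $y$ and under $u(y)\mapsto-u(-y)$. So $Eu_j$ is both constant and odd, which gives part 3. ∎

Up to a positive factor, $\Gamma_j$ is a standard Brownian motion $\beta_j$ plus a drift with density bounded by $|(\nabla u)_j|+|(\nabla u)_{j+1}|$. The processes $\beta_j,\beta_{j+2},\beta_{j+4},\dots$ are independent. The next lemma is a quantitative form of the discreteness of the contact set of a Lipschitz minorant, proved in [1].

**Lemma 3.3.** *For a Brownian motion $\beta$, $\mu\ge1$ and $0<x<1$, let $E_\beta(y,x,\mu)$ be the event that some $\tau\in[y-x,y+x]$ satisfies*
$$\beta(s)-\beta(\tau)\ge-\mu(|s-y|+x)\qquad\text{for all }|s-y|\le1.$$
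*Then $P\{E_\beta(y,x,\mu)\}\le C\mu^2x$. Consequently, almost surely, the minimum points of $\beta$ plus any locally Lipschitz function form a locally finite set. Two such sets belonging to independent Brownian motions are disjoint.*

*Proof.* We may assume $\mu^2x\le1/2$. Let $b$ be $2\mu x$ plus the oscillation of $\beta$ on $[y-x,y+x]$. The two processes $\beta(y\pm(x+s))-\beta(y\pm x)$ are independent of each other and of $b$. On the event, both stay above $-b-\mu s$ for $0\le s\le1/2$. By the reflection formula for Brownian motion with drift, each does so with conditional probability at most $C\mu b$. Since $Eb^2\le Cx$, the bound follows.

Now cover a bounded interval by $O(1/x)$ intervals of length $2x$, and suppose the local Lipschitz constant is at most $\mu$. The event occurs for each of these intervals that contains a minimum point. The expected number of occurrences is $O(\mu^2)$. The expected number of joint occurrences for two independent motions is $O(\mu^4x)$. Let $x\downarrow0$, use Fatou's lemma, and let $\mu$ run through the integers. ∎

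So $T_j$ is finite on the circle. We call the components of its complement the *bricks* of row $j$. Let $\mathcal V$ be the random, finite-dimensional space of functions that are constant on every brick.

We use the following standard facts ([2, Chapter 5], [14, Chapter 2], [16]). Suppose a function $X$ of the noise satisfies $|X^\eta-X|\le\text{const}\cdot\|\eta\|$. Then, almost surely, $X$ has a Gâteaux derivative $DX\in H$ along $H$, which is also its Malliavin derivative. For $p\ge2$, deterministic $\eta$ and any region $A$,
$$\|X-EX\|_p\le C\sqrt p\,\big\|\,\|DX\|\,\big\|_p,\tag{3.4}$$
$$E\{X-E(X\mid dW\text{ on }A)\}^2\le E\|1_{A^c}DX\|^2,\tag{3.5}$$
$$E\{X\langle\eta,dW\rangle\}=E\langle DX,\eta\rangle,\qquad\operatorname{Var}X=E\langle DX,\mathcal KDX\rangle.\tag{3.6}$$
Here $\mathcal K=\int_0^\infty e^{-s}P_s\,ds$, where $P_s$ is the Ornstein–Uhlenbeck semigroup.

The next lemma is the analogue of the formula for the derivative of a polyhedral projection [11].

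**Lemma 3.4.** *Let $a$ be a bounded linear functional. Almost surely $Da(u)=\nabla v$, where $v\in\mathcal V$ solves*
$$\langle\nabla v,\nabla w\rangle=a(w)\qquad\text{for all }w\in\mathcal V.\tag{3.7}$$
*In particular, $\|Da(u)\|=\sup_{w\in\mathcal V}a(w)/\|\nabla w\|$.*

*Proof.* Let $w\in\mathcal V$ have nonnegative jumps at those points of $T_j$ that are not atoms of $dg_j$. For small $\varepsilon>0$, part 1 of Lemma 3.2 gives $u^{\varepsilon\nabla w}=u+\varepsilon w$. Every $dg_j$ has an atom, so such $w$ span $\mathcal V$. Hence $\langle Da(u),\nabla w\rangle=a(w)$ on $\mathcal V$.

Next let $\eta\perp\nabla\mathcal V$ and $w^\varepsilon=(u^{\varepsilon\eta}-u)/\varepsilon$. Since $\Gamma_j^{\varepsilon\eta}\to\Gamma_j$ uniformly, $w_j^\varepsilon$ is eventually constant on each compact subinterval of a brick. So all weak limit points of the bounded family $w^\varepsilon$ lie in $\mathcal V$. By (3.3), $\|\nabla w^\varepsilon\|^2\le\langle\eta,\nabla w^\varepsilon\rangle\to0$. Hence $\langle Da(u),\eta\rangle=0$. ∎

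## 4. The joints in different rows do not line up

By Lemma 3.4, we have to bound functions in $\mathcal V$ in terms of their vertical differences alone. A *block* is a set $J=\{j,\dots,j+K-1\}$ of rows with $j\ge j_-+2$ and $j+K\le j_+-1$. For an interval $I$ of length $3$ and $v\in\mathcal V$, put
$$\delta(y)=1\wedge\max_{k\in J}\operatorname{dist}(y,T_k),\qquad\Theta(J,I)=\int_I\delta^{-2},\qquad e(J,I)^2=\sum_{k\in J}|(\nabla v)_k|_I^2.$$

**Lemma 4.1.** *For $v\in\mathcal V$, we have $\inf_{b\in\mathbb R}|v_j-b|_I\le CK^2\,\Theta(J,I)^{1/2}e(J,I)$.*

*Proof.* Assume $\Theta<\infty$, so that the Lipschitz function $\delta$ is positive on the closure of $I$. Let $\phi_k$ be proportional to $1\wedge\operatorname{dist}(\cdot,T_k)$, with $\sum_{k\in J}\phi_k=1$. Then $\sum_k|\phi_k'|\le2K/\delta$.

Each $\phi_k$ vanishes at the jumps of $v_k$. So $\tilde v=\sum_k\phi_kv_k$ is Lipschitz, with $\tilde v'=\sum_k\phi_k'(v_k-v_j)$. With $G=\sum_{k\in J}|(\nabla v)_k|$, we get $|\tilde v-v_j|\le CG$ and $|\tilde v'|\le CKG/\delta$. Now use the Cauchy–Schwarz inequality, $|G|_I\le K^{1/2}e(J,I)$ and $\Theta\ge1$. ∎

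The next lemma is the key estimate. We bound $\Theta$ by the increments of the $g_j$, and these increments by $\Theta$. The product of the two exponents is less than one, which closes the argument.

**Lemma 4.2.** *For every integer $p\ge2$ and $K=32p$, uniformly over all chains,*
$$\|g_j(y+1)-g_j(y)\|_p\le Cp^C,\qquad\|\Theta(J,I)\|_p\le Cp^C.$$

*Proof.* Let $\alpha(p)=1+\max_j\|g_j(y+1)-g_j(y)\|_p$. This does not depend on $y$, and $\alpha(p)\le1+BL$ for all $p$.

*Step 1: a lower bound for $\delta$.* Let $I^+$ be the $1$-neighborhood of $I$. Put $Q=1+\sum_{k=j}^{j+K}|(\nabla u)_k|$ on $I^+$, and $Q=0$ elsewhere. Let $\mu$ be the uncentered maximal function of $Q$. If $y\in I$ and $\delta(y)\le x<1$, then each $\Gamma_k$ with $k\in J$ has a minimum point within distance $x$ of $y$. So all the events $E_{\beta_k}(y,x,\mu(y))$ occur.

For $l\ge0$, let $x_l(y)$ be the infimum of the $x\in(0,1)$ for which $E_{\beta_k}(y,x,2^l)$ occurs for all $k\in J$, with $\inf\emptyset=1$. By Lemma 3.3 and the independence of alternate rows,
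$$P\{4^lx_l(y)<s\}\le(Cs)^{K/2},\qquad0<s<1.$$
Since $K=32p$, the variable $X(y)=\sum_l2^{-l/4}\{4^lx_l(y)\}^{-2}$ satisfies $\|X(y)\|_{4p}\le C$. Taking $l=\lceil\log_2\mu(y)\rceil$ gives $\delta^{-2}\le(2\mu)^{17/4}X$. The $L_2$ maximal inequality then yields
$$\Theta(J,I)\le C(\sup Q)^{13/4}\,|Q|_{I^+}\,|X|_I.\tag{4.1}$$

*Step 2: $\Theta$ in terms of $\alpha$.* Let $\Phi_k$ be the supremum of $|\int_y^{y'}(\nabla u)_k|$ over $y,y'\in I^+$. By Lemma 3.2, this integral is centered and is $|y-y'|^{1/2}$-Lipschitz in the noise. So (3.4) and Dudley's chaining bound give $\|\Phi_k\|_q\le C\sqrt q$.

Let $V_k$ be the variation of $(\nabla u)_k$ on $I^+$, so that $\|V_k\|_q\le C\alpha(q)$. On $I^+$ we have $|(\nabla u)_k|\le\Phi_k+V_k$, and partial integration gives
$$|(\nabla u)_k|_{I^+}^2\le\Phi_k(\Phi_k+2V_k).$$
Put $\Phi=1+\sum_k\Phi_k$ and $A=\Phi+\sum_kV_k$. Then $\sup Q\le A$ and $|Q|_{I^+}\le C(\Phi A)^{1/2}$. Hence (4.1) gives $\Theta\le CA^{15/4}\Phi^{1/2}|X|_I$, and by Hölder's inequality,
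$$\|\Theta(J,I)\|_p\le Cp^C\alpha(8p)^{15/4}.\tag{4.2}$$

*Step 3: $\alpha$ in terms of $\Theta$.* Take $I=[0,3]$ and $a_j(v)=\int_2^3v_j-\int_0^1v_j$. By monotonicity, $0\le g_j(2)-g_j(1)\le2\rho_j+a_j(u)$.

Fix an integer $\nu\ge1$. Suppose first that the $\nu K$ rows following row $j$ form blocks $J_1,\dots,J_\nu$. Move from row $j$ to the first row of $J_i$ by (3.1), apply Lemma 4.1 there, and average over $i$. Since $\sum_ie(J_i,I)^2\le\|\nabla v\|^2$, we obtain, for $v\in\mathcal V$,
$$a_j(v)^2\le C\Big\{\nu K+K^4\nu^{-2}\sum_{i=1}^\nu\Theta(J_i,I)\Big\}\|\nabla v\|^2.$$
If there is no room for these blocks, then $j_+-j\le\nu K+1$, and (3.1) gives the bound with the first term alone. In both cases, Lemma 3.4, (3.4), (4.2) and $Ea_j(u)=0$ yield
$$\alpha(p)\le Cp^C\{\nu+\nu^{-1}\alpha(8p)^{15/4}\}^{1/2}.$$
Choosing $\nu=\lceil\alpha(8p)^{15/8}\rceil$, we get
$$\alpha(p)\le Cp^C\alpha(8p)^{15/16}.$$
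Iterate this inequality. As $\alpha\le1+BL$, the remainder disappears, and
$$\log\alpha(p)\le C\sum_{i\ge0}(15/16)^i\log(8^ip)\le C\log p.$$
The bound for $\Theta$ now follows from (4.2). ∎

From now on $K=32\cdot40$ and $m$ is large. A *site* is a point $z=(z_1,z_2)\in\mathbb Z^2$ with $|z_1|\le m/2$. Its *cell* is $\{z_1\}\times[z_2,z_2+1]$. We use the following notation:

- $\bar v(z)$ is the average of $v$ over the cell, and $|v|_z$ is its $L_2$ norm there;
- $\partial\bar v(z)$ is the vector of the two forward differences of $\bar v$;
- $e(z)$ is $e(J,I)$ for the block starting at row $z_1$ and $I=[z_2,z_2+3]$;
- $\ell(z)$ is the length of the longest brick meeting the cell, or $1$ if that is larger.

Sums over sites extend over at most one period, so that $\sum_ze(z)^2\le C\|\nabla v\|^2$.

**Lemma 4.3.** *There are random variables $\xi(z)\ge1$ with $\|\xi(z)\|_{80}\le C$ such that*
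$$|\partial\bar v(z)|+|v-\bar v(z)|_z\le\xi(z)e(z)\qquad\text{for all }v\in\mathcal V.\tag{4.3}$$
*For deterministic vectors $b(z)\in\mathbb R^2$,*
$$\Big\|\sum_zb(z)\cdot\partial\bar u(z)\Big\|_{80}^2\le C\sum_z|b(z)|^2.\tag{4.4}$$
*Moreover, $\|\ell(z)\|_{36}\le C$.*

*Proof.* For (4.3), take $\xi=C\Theta^{1/2}$ in Lemmas 4.1 and 4.2. By Lemma 3.4, the derivative of the sum in (4.4) has squared norm at most $C\sum|b|^2\xi^2$. So (4.4) follows from (3.4).

On a brick, $u_j$ has slope $-\rho_j$. Suppose $\ell(z)>2x+4$ for an integer $x\ge1$. Then one brick contains the $x+1$ cells directly to the left or to the right of $z$. The values of $\bar u$ on the first and last of these cells differ by at least $x/B$. By (4.4), this has probability at most $Cx^{-40}$. ∎

## 5. Logarithmic variance and asymptotic normality

We decompose $Z$ over dyadic scales. Let $|z|$ be the maximum norm, let $k_*=\lfloor\log_2m\rfloor-4$, and define
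$$A_k=\{z:2^k\le1+|z|<2^{k+1}\},\qquad A_k^+=A_{k-1}\cup A_k\cup A_{k+1}.$$
From here on, $a_k(v)$ denotes the average of $\bar v$ over $A_k$. Then
$$Z=a_0(u)=\sum_{0\le k<k_*}Z_k+a_{k_*}(u),\qquad Z_k=a_k(u)-a_{k+1}(u).$$
Put
$$\Xi_k^4=4^{-k}\sum_{z\in A_k^+}\{\xi(z)^4+\ell(z)^4\},\qquad\mathcal E_k^2=\sum_{z\in A_k^+}e(z)^2.$$
Then $\|\Xi_k\|_{36}\le C$ and $\sum_k\mathcal E_k^2\le C\|\nabla v\|^2$.

The discrete Sobolev–Poincaré inequality with exponents $4$ and $4/3$ is scale invariant in the plane, so it holds on $A_k^+$ with an absolute constant. Together with (4.3) and Hölder's inequality it gives, for $v\in\mathcal V$,
$$\Big(\sum_{A_k^+}|v-a_k(v)|_z^4\Big)^{1/4}\le C\Big(\sum_{A_k^+}(\xi e)^{4/3}\Big)^{3/4}\le C2^{k/2}\Xi_k\mathcal E_k.\tag{5.1}$$

### 5.1. The order of the variance

By (5.1), $|a_k(v)-a_{k+1}(v)|\le C\Xi_k\mathcal E_k$. Applying (3.1) with the nearer boundary row gives $|a_{k_*}(v)|\le C\|\nabla v\|$. So Lemma 3.4 and (3.4) yield
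$$\|DZ_k\|\le C\Xi_k,\qquad\|Z_k\|_4+\|a_{k_*}(u)\|_4\le C,\qquad E\|DZ\|^2\le C\log m.\tag{5.2}$$
This proves the upper bound in part 1 of Theorem 3.1.

For the lower bound, fix $\lambda\ge1$ and put, for $|y|\le L/2$,
$$\varphi_j(y)=\Big(1-\frac{2\log\max(1,|j|,|y|/\lambda)}{\log m}\Big)_+.$$
For large $m$, direct computation gives
$$a_0(\varphi)=1,\qquad\|\nabla\varphi\|^2\le\frac{C\lambda}{\log m},\qquad\sum_j\int(\varphi_j')^2\le\frac C{\lambda\log m}.$$
Let $\varphi^*\in\mathcal V$ be obtained by averaging $\varphi$ over each brick. Poincaré's inequality on the bricks and $E\ell^2\le C$ show that
$$E\sum_j\int(\varphi_j-\varphi_j^*)^2\le\frac C{\lambda\log m}.$$
The same bound therefore holds for $E\|\nabla(\varphi-\varphi^*)\|^2$. By (3.6), (3.7) and (5.2),
$$E\{Z\langle\nabla\varphi,dW\rangle\}=Ea_0(\varphi^*)+E\langle DZ,\nabla(\varphi-\varphi^*)\rangle\ge1-C\lambda^{-1/2}.$$
Choose $\lambda$ so that the right side is at least $1/2$. Then $\operatorname{Var}Z\ge(4\|\nabla\varphi\|^2)^{-1}\ge c\log m$, which completes part 1.

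### 5.2. Weak dependence between the scales

For $i<k_*$, let *region $i$* of the noise be the union of the cells of $A_i$. Let region $k_*$ be all the rest. Let $Z_k^{(s)}$ be the conditional expectation of $Z_k$ given the noise in the regions $i$ with $|i-k|\le s$.

**Lemma 5.1.** *For $s\ge1$, we have $\|Z_k-Z_k^{(s)}\|_2\le Cs^{-2}$.*

*Proof.* We may assume that $s$ is large. Write $DZ_k=\nabla v$, and let $\mathcal M_i$ be the integral of $|\nabla v|^2$ over region $i$. By (3.5), it suffices to bound the expectations of $\sum_{i<k-s}\mathcal M_i$ and $\sum_{i>k+s}\mathcal M_i$ by $Cs^{-4}$.

For each of these sums that is nonempty, consider the indices $i$ on the same side of $k$ with $s/4\le|i-k|\le s/2$. They satisfy $s/4\le i<k_*-2$. Outside an event of probability $Cs^{-8}$, they all have $\Xi_i\le s^{1/4}$, and hence $\ell\le2^{i-3}$ on $A_i^+$. By (5.2) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cs^{-4}$. We now work outside it.

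Fix such an $i$. Let $\chi\in[0,1]$ be $2^{-i}$-Lipschitz, equal to $1$ within distance $2^i$ of the origin and to $0$ beyond distance $2^{i+1}$. Let $\chi^*$ be its average over bricks. Then $\chi^*=1$ in the hole of $A_i^+$, $\chi^*=0$ beyond $A_i^+$, and $\nabla\chi^*$ is supported well inside $A_i^+$. On the cell of $z$,
$$|\nabla\chi^*|\le C2^{-i}\{\ell(z)+\ell(z-(1,0))\}.$$

If $i<k$, take $w=\chi^*\{v-a_i(v)\}$. If $i>k$, take $w=v-\chi^*\{v-a_i(v)\}$. In both cases $w\in\mathcal V$ is constant on $A_k\cup A_{k+1}$, so $\langle\nabla v,\nabla w\rangle=0$ by (3.7). Expand $\nabla w$ by the product rule and apply Hölder's inequality and (5.1). This bounds the integral of $\chi^*|\nabla v|^2$ in the first case, and of $(1-\chi^*)|\nabla v|^2$ in the second, by
$$C2^{-i}\cdot\mathcal E_i\cdot2^{i/2}\Xi_i\cdot2^{i/2}\Xi_i\mathcal E_i\le Cs^{1/2}\sum_{|l-i|\le2}\mathcal M_l.$$
For $i<k$ it follows that
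$$\sum_{l\le i-3}\mathcal M_l\le(1-cs^{-1/2})\sum_{l\le i+2}\mathcal M_l.$$
For $i>k$ the same holds with the sums over $l\ge i+3$ and $l\ge i-2$. Iterating over every fifth index bounds both original sums by $e^{-c\sqrt s}\|\nabla v\|^2$. ∎

The variables $Z_k^{(s)}$ are centered and $2s$-dependent, with bounded fourth moments. So Lemma 5.1 gives
$$|\operatorname{Cov}(Z_k,Z_l)|\le C(1+|k-l|)^{-2}.\tag{5.3}$$
In the same way, the covariance of $Z_k-Z_k^{(s)}$ and $Z_l-Z_l^{(s)}$ is at most $Cs^{-2}\max(s,|k-l|)^{-2}$ in absolute value. Therefore
$$\operatorname{Var}\sum_k\{Z_k-Z_k^{(s)}\}\le Ck_*s^{-3}.$$
By part 1, for large fixed $s$ the sum $\sum_kZ_k^{(s)}$ has variance at least $ck_*$. It is asymptotically normal by the central limit theorem for arrays with a fixed range of dependence [15]. Letting $s\to\infty$ proves part 2 of Theorem 3.1.

## 6. Existence of the constant

We first show that the bricks have a local limit. We then show that the covariances of the $Z_k$ converge.

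In this section, all chains are driven by one white noise $\omega\in\Omega$ on $\mathbb Z\times\mathbb R$, restricted to a window of length $L$. For $z\in\mathbb Z^2$, let $\tau_z\omega=\omega(z+\cdot)$.

### 6.1. The local limit of the bricks

Call a sequence of chains *flat* if $m\to\infty$, the ends of the windows tend to $\pm\infty$, and $r_j,\rho_j\to1$ for every fixed $j$.

**Lemma 6.1.** *There are locally finite sets $T_j^\infty(\omega)\subset\mathbb R$, $j\in\mathbb Z$, with the following property. Along every flat sequence, $\operatorname{dist}(\cdot,T_j)\to\operatorname{dist}(\cdot,T_j^\infty)$ locally uniformly, in probability.*

*Proof. Step 1: tightness.* Subtract $\bar u(0)$ from all $g_j$. In $\mathbb Z^2$ there is a unit flow from $0$ to $z$, supported within distance $O(|z|)$ of the origin, with energy $O(\log(2+|z|))$. So (4.4) and monotonicity give, eventually, the first of the bounds
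$$\|g_j(y)-\rho_jy\|_2^2\le C\log(2+|j|+|y|),\qquad\|\Lambda_j(y)\|_2\le C.\tag{6.1}$$
The second holds because $\Lambda_j$ has a zero within distance $\ell$ of $y$, and its oscillations over unit intervals have bounded fourth moments.

Hence $(g_j,\Lambda_j)$ is tight in $L_{2,\mathrm{loc}}\times C(\mathbb R)$. Any limit in law of $(\omega,g,\Lambda)$ satisfies (6.1) and
$$\Lambda_j\ge0,\qquad\Lambda_j\,dg_j=0,\qquad d\Lambda_j=dW_j-dW_{j+1}+(g_{j+1}-2g_j+g_{j-1})\,dy.\tag{6.2}$$
It is stationary in $y$, if $g$ is taken modulo a common additive constant. By (6.1), the zero set of $\Lambda_j$ is unbounded in both directions. By Lemma 3.3, it is locally finite and disjoint from the zero set of $\Lambda_{j+2}$.

*Step 2: uniqueness.* Couple two such limits, $(g,\Lambda)$ and $(\tilde g,\tilde\Lambda)$, so that they are conditionally independent given $\omega$. This coupling is again stationary in $y$. Put $w=g-\tilde g$ and $\lambda=\Lambda-\tilde\Lambda$. By (6.2), $\lambda_j'=w_{j+1}-2w_j+w_{j-1}$ and $\lambda_j\,dw_j\le0$.

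Take $\chi_j(y)=\chi(j/R,y/R^2)$, where $\chi$ is smooth, compactly supported, and equal to $1$ on $[-1,1]^2$. Multiply the equation by $\chi_j^2w_j$, and sum and integrate by parts. This gives
$$\|\nabla(\chi w)\|^2\le\sum_j\int\big\{w_jw_{j-1}(\chi_j-\chi_{j-1})^2+\lambda_jw_j(\chi_j^2)'\big\}.$$
By (6.1), the right side has expectation $O(R\log R)$. By stationarity, the left side has expectation at least $R^2E|(\nabla w)_j|_{[0,1]}^2$ for $|j|<R-1$. Hence $\nabla w=0$.

It follows that each $\lambda_j$ is constant. It is zero, since $\Lambda_j$ and $\tilde\Lambda_j$ both have minimum zero. The measure $dw_0=dw_2$ is then carried by two disjoint sets, so $w$ is constant, and $w=0$ by the normalization. Thus all limits equal one function $(g^\infty,\Lambda^\infty)$ of $\omega$, and the convergence holds in probability. Put $T_j^\infty=\{\Lambda_j^\infty=0\}$.

*Step 3: every point of $T_j^\infty$ is an atom of $dg_j^\infty$.* Let $\chi\ge0$ now be a tent function of $y$ with rational endpoints. Let $E$ be the event that

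- $\int\chi\,dg_j^\infty=0$,
- $\Lambda_{j+2}^\infty>0$ on the support of $\chi$, and
- $\chi>0$ at some point of $T_j^\infty$.

By Step 1, it suffices to show that $P(E)=0$.

For $s>0$, let $\eta_i=-sr_i^{1/2}\chi'$ for $i=j+1,j+2$, and $\eta_i=0$ otherwise. Then $\langle\eta,\nabla v\rangle=s\int\chi\,d(v_{j+2}-v_j)$. If $\Lambda_{j+2}\ge s\chi$, inequality (3.3) gives
$$\|\nabla(u^\eta-u)\|^2\le s\int\chi\,dg_j.$$
Let $\omega^s$ be $\omega$ shifted by the limit of $\eta$. Its law is equivalent to that of $\omega$, so we can pass to the limit. On the part of $E$ where $\Lambda_{j+2}^\infty>s\chi$ on the support of $\chi$, we obtain $\nabla g^\infty(\omega^s)=\nabla g^\infty(\omega)$. There (6.2) gives $\Lambda_j^\infty(\omega^s)=\Lambda_j^\infty(\omega)+s\chi$, so that $\omega^s\notin E$.

Hence $P(\omega\in E,\ \omega^s\in E)\to0$ as $s\downarrow0$. By continuity of Cameron–Martin shifts, this probability also tends to $P(E)$. So $P(E)=0$.

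Finally, limit points of $T_j$ are zeros of $\Lambda_j^\infty$, and every atom of $dg_j^\infty$ is a limit of points of $\operatorname{supp}dg_j\subset T_j$. ∎

### 6.2. Convergence of the covariances

**Lemma 6.2.** *Let the chains satisfy the condition in part 3 of Theorem 3.1, and let $R\to\infty$ with $R=o(m)$. For $\phi\in C_c^\infty(\mathbb R^2)$, let $\phi_R\in H$ equal $R^{-1}\phi(z/R)$ on the cell of $z$. Then $\operatorname{Var}\langle\phi_R,\nabla u\rangle$ converges to a limit that depends only on $\phi$.*

*Proof. Step 1: reduction to an orthogonality relation.* Use the windows $[-L/2,L/2]$, and extend elements of $H$ by zero. By Lemma 3.4, the derivative of $\langle\phi_R,\nabla u\rangle$ is the projection $\nabla v$ of $\phi_R$ on $\nabla\mathcal V$. Put $\theta=\phi_R-\nabla v$.

For a random $\eta\in H$ and $x\in\mathbb R^2$, write $z=\lfloor Rx\rfloor$ and define
$$(\mathcal U\eta)(x,\omega,y)=R\,\eta_{z_1}(z_2+y;\tau_{-z}\omega),\qquad0\le y\le1.$$
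This is an isometry from $L_2(\Omega;H)$ into $L_2(\mathbb R^2\times\Omega\times[0,1])$. It commutes with $\mathcal K$, and $\mathcal U\phi_R\to\phi$. By (3.6), it suffices to show that $\mathcal U\nabla v$ converges strongly to a limit depending only on $\phi$.

Let $(P,S)$ and $(\tilde P,\tilde S)$ be weak limit points of $(\mathcal U\nabla v,\mathcal U\theta)$. They may be equal, or they may come from different sequences. We shall prove that
$$\langle P,\tilde S\rangle=0.\tag{6.3}$$
Since $P+S=\tilde P+\tilde S=\phi$, this gives $\|P-\tilde P\|^2=\langle P-\tilde P,\tilde S-S\rangle=0$. It also gives $\|P\|^2=\langle P,\phi\rangle=\lim\|\mathcal U\nabla v\|^2$, so the convergence is strong.

*Step 2: the structure of the weak limits.* Test $\theta\perp\nabla\mathcal V$ with indicators of bricks. This shows that the functions $r_j^{-1/2}\theta_j$ have primitives $\psi_j$ with $\psi_j=\psi_{j+1}$ on $T_j$. By Poincaré's inequality on the bricks,
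$$\sum_z\ell(z)^{-2}|\psi_{z_1+1}-\psi_{z_1}|_{[z_2,z_2+1]}^2\le C\|\theta\|^2.\tag{6.4}$$
With $z=\lfloor Rx\rfloor$, define a random function on $\mathbb Z\times\mathbb R$ by
$$v^x(\cdot\,;\omega)=R\{v(z+\cdot\,;\tau_{-z}\omega)-\bar v(z;\tau_{-z}\omega)\},$$
and define $\psi^x$ in the same way. By (4.3), (6.4) and Hölder's inequality, the local $L_2$ norms of $v^x$, $\psi^x$ and $(\psi^x)'$ are bounded in $L_{3/2}$, as functions of $(x,\omega)$ with $x$ in a bounded set.

Pass to weak limits, for $v^x$ along the first sequence and for $\psi^x$ along the second, and keep the same names. Then $P(x)=v_0^x-v_{-1}^x$ and $\tilde S(x)=(\psi_0^x)'$ on $[0,1]$. The limits have three properties, the first two for almost every $x$.

(a) *Both $v^x$ and $\psi^x$ have $\mathbb Z^2$-stationary increments.* Before the limit, $v^x(z'+\cdot\,;\omega)$ and $v^{x+z'/R}(\cdot\,;\tau_{z'}\omega)$ differ by a constant. Shifting $x$ by $z'/R$ does not affect weak limits. The same applies to $\psi^x$.

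(b) *The function $v_j^x$ is constant between consecutive points of $T_j^\infty$, and $\psi_j^x=\psi_{j+1}^x$ on $T_j^\infty$.* Seen from $z$, the chains form a flat sequence driven by $\omega$, so Lemma 6.1 applies. Before the limit, the oscillation of $v_j^x$ on a compact interval disjoint from $T_j^\infty$ therefore tends to zero in measure. So does $\psi_{j+1}^x-\psi_j^x$ at a point of $T_j^\infty$, by the local bound on its derivative. The $L_{3/2}$ bounds carry both linear constraints over to the weak limits.

(c) *The mean slopes $p(x)=E\,\partial\overline{v^x}(0)$ and $q(x)=E\,\partial\overline{\psi^x}(0)$ are curl-free fields in $L_2(\mathbb R^2)$.* They are local weak limits of the discrete gradients $R\,E\partial\bar v(\lfloor Rx\rfloor)$ and $R\,E\partial\bar\psi(\lfloor Rx\rfloor)$. By (4.3), $\sum_z|E\partial\bar v(z)|^2\le\sum_zE\xi(z)^2\,Ee(z)^2\le C\|\phi_R\|^2$. The same argument applies to $\psi$, using (6.4).

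By (c) and Plancherel's theorem, $\int(p_1q_2-p_2q_1)\,dx=0$. So (6.3) follows if, for almost every $x$,
$$E\int_0^1(v_0^x-v_{-1}^x)(\psi_0^x)'\,dy=p_1q_2-p_2q_1.\tag{6.5}$$

*Step 3: proof of (6.5).* Fix $x$ and drop it from the notation. Take $\chi\in C_c^\infty(\mathbb R^2)$ with integral one, and put $\chi_j(y)=\chi(j/s,y/s)$. By (b), $\int v_j\,d\{\chi_j(\psi_{j+1}-\psi_j)\}=0$. Summing over $j$ gives
$$\sum_j\int\chi_{j-1}(v_j-v_{j-1})\psi_j'=\sum_j\int v_j\big\{\chi_j'(\psi_{j+1}-\psi_j)-(\chi_j-\chi_{j-1})\psi_j'\big\}.$$
This remains true if a constant is added to $v$. Divide by $s^2$ and let $s\to\infty$.

By (a) and the ergodic theorem, the left side tends to the left side of (6.5). For the same reason, the rescaled increments of $v$ and $\psi$ converge weakly in $L_{3/2,\mathrm{loc}}$ to $p$ and $q$. By Rellich's theorem, $s^{-1}\bar v(\lfloor sX\rfloor)$, suitably centered, converges to $p\cdot X$ in $L_{3,\mathrm{loc}}$. The variation within cells is negligible, since, summing over $|z|=O(s)$,
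$$s^{-5}\sum|v-\bar v(z)|_z^3\le s^{-5}\Big(\sum|v-\bar v(z)|_z^{3/2}\Big)^2=O(s^{-1}).$$
So the right side tends to
$$\int(p\cdot X)(q_1\partial_2\chi-q_2\partial_1\chi)\,dX=p_1q_2-p_2q_1.\qquad∎$$

*Proof of part 3 of Theorem 3.1.* Fix $s\in\mathbb Z$, let $k\to\infty$ with $k_*-k\to\infty$, and put $R=2^k$. Each of $Z_k$ and $Z_{k+s}$ is a weighted sum of the $\bar u(z)$ over a square of side $O(R)$, with total weight zero. Subtract from the weights their average in each column, and sum by parts vertically. Then sum the column averages by parts horizontally. This writes each variable as
$$R^{-1}\sum_zb_R(z/R)\cdot\partial\bar u(z),$$
where the step fields $b_R$ have uniformly bounded supports and converge in $L_2(\mathbb R^2)$.

The fields $(\phi,0)+(-\partial_2\tilde\phi,\partial_1\tilde\phi)$, with $\phi,\tilde\phi\in C_c^\infty$, are dense in $L_2(\mathbb R^2)^2$. The second summand, discretized by backward differences, contributes zero to the sum. So by (4.4), each of the two variables can be approximated arbitrarily well in $L_2$ by a variable $\langle\phi_R,\nabla u\rangle$.

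Lemma 6.2 and polarization now show that $\operatorname{Cov}(Z_k,Z_{k+s})$ tends to a universal number $\gamma_s$. By (5.2) and (5.3), $\operatorname{Var}Z/k_*\to\sum_s\gamma_s$. Hence part 3 holds with $\sigma_*^2=\sum_{s\in\mathbb Z}\gamma_s/\log2$. ∎

## 7. Concluding remarks

For small uniform noise, the error of the MLE is a sum of comparable, weakly dependent contributions from about $\log_2(1/h)$ scales. This explains both the logarithm and the normal limit. The error is smaller than that of the current status estimator based on one inspection by a factor of order $h^{1/3}\sqrt{\log(1/h)}$.

Three matters are not settled here. We have not computed $\sigma_*$. The threshold $m_0$ in Corollary 2.1 is not explicit, so the corollary says nothing about the case $M=2$ simulated in [7]. Finally, the exponent $1/200$ enters only through the approximation in the Appendix and has not been optimized. We expect, but have not proved, that Theorem 2.2 remains valid until $h$ is about $n^{-1/4}$, where $(h^2/n)^{1/3}$ reaches the parametric order $n^{-1/2}$.

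## 8. Appendix

We assume the conditions of Theorem 2.1 and put $N=(n/M)^{1/3}$, so that $MN=(nM^2)^{1/3}$. Let $Q_0$ and $\mathbb Q_n$ be the true and empirical distributions of the $S_i$, and let $\hat p(s)=\hat F_n(s)-\hat F_n(s-1)$. All bounds in this section hold with probability tending to one.

### 8.1. A uniform bound

**Lemma 8.1.** *For $\Delta=CM^2\log n$, with $C$ large enough,*
$$MN|\hat F_n-F_0|\le1+\Delta F_0(1-F_0)\qquad\text{on }\mathbb R.$$

*Proof.* Differentiating (1.1) in the direction of a point mass gives
$$\Psi(x):=\int_{[x,x+1)}\hat p^{-1}\,d\mathbb Q_n\le1.$$
Since $\int\Psi\,d\hat F_n=1$, equality holds at the atoms of $\hat F_n$. There are observations in $[3/4,1)$ and in $(M,M+1/4)$. Comparison with $\Psi(0)$ and $\Psi(M)$ therefore shows that all atoms lie in $(-1/4,M+1/4)$.

Put $\kappa=1/(MN)$, $\delta=1/(8BN)$ and $\varepsilon=C_1N^{-1}\log n$. Bernstein's inequality and a union bound give, for all intervals $I$,
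$$|\mathbb Q_n(I)-Q_0(I)|\le C\{Q_0(I)\log n/n\}^{1/2}+C\log n/n.$$
Now $p_0$ is $B/M$-Lipschitz and $n\delta\kappa=N/(8B)$. So, if $C_1$ is large, every interval $I$ of length $\delta$ with an endpoint at $x$ satisfies
$$|\delta^{-1}\mathbb Q_n(I)-p_0(x)|\le\varepsilon p_0(x)+\kappa/2.\tag{8.1}$$

Let $\gamma=C_2M\varepsilon$, which tends to zero, and let $F^+=F_0+\gamma F_0(1-F_0)$. Then
$$F^+(x)-F^+(x-1)=\vartheta(x)p_0(x),\qquad\vartheta(x)=1+\gamma\{1-F_0(x)-F_0(x-1)\}.$$
Suppose that $\sup(\hat F_n-F^+)>\kappa$. The supremum is attained at an atom $a\in(-1/4,M)$. Put $\mathcal I(x)=\delta^{-1}\int_{[x,x+\delta)}\hat p^{-1}\,d\mathbb Q_n$. The inequality $\Psi(a)\ge\Psi(a+\delta)$ says that $\mathcal I(a)\ge\mathcal I(a+1)$.

For $s\in[a,a+\delta)$, monotonicity and the choice of $a$ give
$$\hat p(s)\ge\vartheta(a)p_0(a)-\kappa/4,\qquad\hat p(s+1)\le\vartheta(a+1)p_0(a+1)+\kappa/4.$$
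If $a>1/2$, then $p_0(a)\ge1/(2BM)$, so that $\kappa\le\varepsilon p_0(a)$. If $a\le1/2$, then $\hat F_n(s-1)=0$, and the first bound improves to $\hat p(s)\ge\vartheta(a)p_0(a)+\kappa$.

Similarly, if $a\le M-1/2$, then $\kappa\le\varepsilon p_0(a+1)$. If $a>M-1/2$, the second bound improves to $\hat p(s+1)<\vartheta(a+1)p_0(a+1)-\kappa$.

In all cases, (8.1) yields
$$\mathcal I(a)\le\frac{1+C\varepsilon}{\vartheta(a)},\qquad\mathcal I(a+1)\ge\frac{1-C\varepsilon}{\vartheta(a+1)}.$$
Hence $\vartheta(a)-\vartheta(a+1)\le C\varepsilon$. But this difference equals $\gamma\{F_0(a+1)-F_0(a-1)\}\ge C_2\varepsilon/(2B)$, a contradiction for large $C_2$.

The lower bound is the mirror image of this argument, with left limits at the atoms and the intervals $[a-\delta,a)$. ∎

### 8.2. Proof of Lemma 3.1

*The chain.* Take $L=N^{1/5}$. Since $M\le n^{1/200}$,
$$M\Delta^2L^{-1/2}\to0,\qquad M\Delta^5L^{-1}\to0.\tag{8.2}$$
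The rows are the $j$ with $t+j\in[1/\Delta,M-1/\Delta]$. Then the first and last weights are at least $1/(B\Delta)$. For $j_-\le j\le j_+$ and $|y|\le L/2$, put
$$\hat u_j(y)=MN(\hat F_n-F_0)(t+j+y/N),\qquad\tilde r_j(y)=Mp_0(t+j+y/N).$$
By Lemma 8.1, $|\hat u_j|\le\Delta$ for all $j$, and $|\hat u_{j_\pm}|\le2$. By monotonicity, $\hat u_j$ has variation at most $CL$. Below, $\nabla$ is also applied to functions with nonzero boundary rows.

*The coupling.* Let $\nu_j$ put mass $1/N$ at each point $N(S_i-t-j)$. Its mean is $N\tilde r_j(y)\,dy$. Let $G_0$ be the distribution function of $S$. By the theorem of [10], we may assume that
$$\sup_x\big|n(\mathbb Q_n-Q_0)(-\infty,x]-\sqrt n\{\mathbb W(G_0(x))-G_0(x)\mathbb W(1)\}\big|\le C\log n$$
for a Brownian motion $\mathbb W$. Define
$$dW_j(y)=\sqrt n\,N^{-1}\tilde r_j(y)^{-1/2}\,d\mathbb W(G_0(t+j+y/N)).$$
These are independent standard white noises on $[-L/2,L/2]$. Since $|\tilde r_j-r_j|\le BL/N$, we have, uniformly in $j$ and $y$,
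$$\int_0^y(d\nu_j-N\tilde r_j\,dy)=r_j^{1/2}W_j(y)+O(LN^{-1/2}\log n).\tag{8.3}$$
Let $u$ be the solution for this noise. Its averages over unit intervals are centered and $CM^{1/2}$-Lipschitz in the noise. So (3.4), a union bound and monotonicity give $|u_j|\le\Delta$.

*The score.* Put $\hat r_j(y)=M\hat p(t+j+y/N)=\tilde r_j+(\hat u_j-\hat u_{j-1})/N$. Then
$$\hat r_j^{-1}d\nu_j-N\,dy=\hat r_j^{-1}\{d\nu_j-N\tilde r_j\,dy-(\hat u_j-\hat u_{j-1})\,dy\}.$$
The measure in braces has a primitive bounded by $CL\Delta$. The function $\hat r_j^{-1}-r_j^{-1}$ has supremum and variation at most $C\Delta^2L/N$. Partial integration and (8.3) give
$$\int_0^y(\hat r_j^{-1}d\nu_j-N\,dy)=r_j^{-1/2}\int_0^y\{dW_j-(\nabla\hat u)_j\,dy\}+O(\Delta L^{-3/2}\log n).$$

Let $w$ vanish on the boundary rows and near $y=\pm L/2$, with variation at most $CL$ in each row. Perturb $\hat F_n$ at $t+j+y/N$ in the direction $w_j(y)/(MN)$. Since $\sum_j(w_j-w_{j-1})=0$, the derivative of (1.1) is
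$$\sum_j\int(w_j-w_{j-1})\hat r_j^{-1}\,d\nu_j=\langle\nabla w,dW-\nabla\hat u\rangle+O(\Delta^2L^{-1/2}).\tag{8.4}$$

*The comparison.* With $\varepsilon=10\Delta/L$, define on each row
$$\hat g_j(y)=MN\{\hat F_n(t+j+y/N)-F_0(t+j)\},\qquad g_j^+=g_j+3+\varepsilon|g_j|/\rho_j.$$
Both functions are nondecreasing, and $dg_j^+$ is carried by $T_j$. Their difference is
$$\zeta_j:=\hat g_j-g_j^+=\hat u_j-u_j-3-\varepsilon|y|+b_j,\qquad|b_j|\le C\Delta^2/L,$$
where we used the Lipschitz condition on $f_0$. On the boundary rows, define $\zeta_j$ by the last expression with $b_j=0$. Then $\|\nabla b\|^2\le C\Delta^5/L$. Moreover, $\zeta<0$ on the boundary rows and for $|y|\ge L/3$. So (8.4) applies to $w=\zeta_+$.

The function $\hat g_j-w_j=\min(\hat g_j,g_j^+)$ is nondecreasing. So $-w$ is a feasible direction for the MLE, and (8.4) is nonnegative.

The function $g_j^++w_j=\max(\hat g_j,g_j^+)$ is also nondecreasing. Therefore
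$$\langle\nabla w,dW-\nabla u\rangle=-\sum_j\int\Lambda_j\,dw_j\le\sum_j\int\Lambda_j\,dg_j^+=0.$$
Subtracting the two inequalities gives $\langle\nabla w,\nabla(\hat u-u)\rangle\le C\Delta^2L^{-1/2}$.

Now $\nabla\zeta=\nabla(\hat u-u)+\nabla b$, and $\|\nabla w\|^2\le\langle\nabla w,\nabla\zeta\rangle$ because $w=\zeta_+$. Hence
$$\|\nabla w\|^2\le C\Delta^2L^{-1/2}+C\Delta^5L^{-1}.$$
By (3.1) and (8.2), $|w_0|_{[0,1]}\to0$. Monotonicity then gives
$$\hat u_0(0)=\hat g_0(0)\le\int_0^1\hat g_0\le\int_0^1(g_0^++w_0)\le g_0(1)+4.$$

The same argument with $g_j^-=g_j-3-\varepsilon|g_j|/\rho_j$ and $w=(g^--\hat g)_+$ gives $\hat u_0(0)\ge g_0(-1)-4$. By Lemma 4.2, $g_0(1)-g_0(-1)=O_p(1)$. Since $g_0(0)=u_0(0)$, the lemma follows. ∎
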